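# How Fast Can Planning Horizons Increase? The Task Complexity of Learning-to-Plan

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the horizon at which an agent can learn to plan grows with the number of tasks. The agent faces $T$ independent tabular tasks with $S$ states and known rewards. In each task it receives $2m$ simulated transitions per state-action pair and observes no returns. It must compete, up to small constant average regret, with the best planner in a given class, each planner using $m$ of the transitions.

Suppose $m\gtrsim\log^2 S$ and $T$ exceeds a constant. For arbitrary task distributions and two planners, we prove that the longest feasible horizon $H$ is $m\min\{\log T,m\}$, up to a factor $O(\log S)$. We then consider tasks within a known $\ell_1$ distance $\sigma$ of their mean. No number of tasks suffices if $m\lesssim\sqrt{\sigma H}$. Once $m\gtrsim\sqrt{\sigma H\log S}$, the logarithm of the required number of tasks is $H\min\{\sigma,1/m\}$ up to one logarithmic factor, provided this quantity lies between a constant and $S-3$. The upper bounds also cover tuning the guidance discount factor, mixing rate and prior of a regularized planner. They rest on a new value estimator that reuses samples along a rollout and removes the resulting bias.

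## 1 Introduction

*Meta-learning* aims to compensate for scarce data within a task by using data from other tasks. In model-based reinforcement learning (RL), scarce data limits how far ahead one can plan. With $m$ simulated transitions per state-action pair, a single task can be solved to constant normalized accuracy up to a horizon of about $m$, and in general no further (Azar et al., 2013; Li et al., 2020). Beyond that point one typically regularizes, for example by planning with a shorter *guidance horizon* (Jiang et al., 2015).

Khetarpal et al. (2022) brought this problem to the online meta-learning setting. Their algorithm, POMRL, shrinks each task's empirical model toward a learned prior. They propose heuristic schedules that lengthen the guidance horizon as tasks accumulate, and leave its online adaptation open. To adapt it, the agent must find out which planner does best at the evaluation horizon. Yet no single task may contain enough samples to simulate one trajectory of that length. This leads to our question:

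> *Up to what horizon can $T$ tasks, with $m$ samples each, teach an agent how to plan?*

**Our main contributions** are the following. The exact conditions are in Section 3.3.

- For arbitrary task distributions and $m\gtrsim\log^2S$, we show that this horizon grows like $m\log T$ and stops growing at order $m^2$. The bounds match up to constants for each fixed $S\ge5$, and up to $O(\log S)$ in general.
- Under $\sigma$-similarity, we show that the exponent $H/m$ in the number of tasks becomes $H\min\{\sigma,1/m\}$, and that the ceiling moves to $m^2/\sigma$. Both statements hold up to a logarithmic factor, the first when there are enough states.
- We construct an estimator of a policy's value with small constant bias and range $S^{O(H/m)}$, valid for every Markov chain when $m\gtrsim\sqrt{H\log S}$.
- We use it to tune the guidance horizon online, with a regret guarantee against the best fixed choice and no feedback on returns.

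## 2 Preliminaries

**Reinforcement learning.** A task is an MDP with $S$ states, $A$ actions and transition model $P$. The rewards $R\in[0,1]$, the initial distribution $\rho$ and the evaluation discount factor $\gamma$ are known and common to all tasks. The evaluation horizon is $H=(1-\gamma)^{-1}\ge2$. Policies are deterministic and stationary, with normalized value
$$J_P(\pi)=(1-\gamma)\,\mathbb E\sum_{j\ge0}\gamma^jR(x_j,\pi(x_j))\in[0,1],\qquad x_0\sim\rho .$$
The symbols $c$, $C$ and $O(\cdot)$ refer to universal constants.

**Planning with inaccurate models.** A *batch* consists of $m$ independent transitions from each state-action pair. A *planner* is a map $f$ from batches to policies, such as certainty-equivalence control with a given guidance discount factor. There are finitely many such maps, so every class $\mathcal F$ of planners is finite.

**Online meta-learning and regret.** Models $P^1,\dots,P^T$ are drawn independently from an unknown distribution $\mathcal P$. Task $t$ supplies a *planning batch* $D^t$ and an independent *validation batch*. The learner then outputs a policy $\pi_t$, using any of the data seen so far. Its average regret is
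$$\mathrm{Reg}_T=\max_{f\in\mathcal F}\mathbb E\,J_{P^1}(f(D^1))-\frac1T\sum_{t=1}^T\mathbb E\,J_{P^t}(\pi_t).$$
This is the learner's average planning loss minus that of the best planner. Khetarpal et al. (2022) bound the planning loss itself, at the worst initial state. That loss generally contains a part that no amount of meta-learning removes.

## 3 Learning-to-Plan Beyond the Single-Task Horizon

### 3.1 Structural Assumption Across Tasks

Let $P^o$ be the mean of $\mathcal P$. We call $\mathcal P$ *$\sigma$-similar*, for $\sigma\in(0,2]$, if almost surely
$$\|P_{s,a}-P^o_{s,a}\|_1\le\sigma\quad\text{for all }(s,a).\tag{1}$$
This is the assumption of Khetarpal et al. (2022) with $\ell_1$ in place of $\ell_\infty$. The learner knows $\sigma$ but not $P^o$. Every distribution is $2$-similar.

### 3.2 Our Approach

A rollout on a validation batch fails when it needs more than $m$ samples at some state. We let the states that are visited too often *repeat* each sample a geometric number of times, with mean $\lambda$. This saves samples but biases the rollout. We then extrapolate in $\lambda$, separately at each such state, back to $\lambda=1$.

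Two facts make this work. First, a state visited $N$ times can be extrapolated at a cost exponential in $N/m$. The visit counts sum to about $H$, so the total cost is exponential in $H/m$. Second, the repeated samples need not resemble independent samples in total variation. It suffices to match their generating functions (Lemma 2).

Fix $\epsilon\in(0,1/4]$ and put
$$L=\log\frac S\epsilon,\qquad n=2\Big\lceil H\log\frac8\epsilon\Big\rceil,\qquad
K=\begin{cases}nL/m,&\sigma\ge1/m,\\ \big(\sigma n+\log\frac1\epsilon\big)\log n,&\sigma<1/m.\end{cases}$$

**Theorem 1.** *Assume*
$$m\ge C\big(\sqrt{\sigma nL}+L^2\big).\tag{2}$$
*There are a number $B\le e^{CK}$ and a randomized procedure with the following property. It takes a policy $\pi$, one batch from $P$, and at most $B$ independent draws from $P^o$ at pairs of its choice. For all $P,P^o$ satisfying (1), its output $Z$ obeys*
$$|Z|\le B,\qquad |\mathbb EZ-J_P(\pi)|\le\epsilon .$$

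**Algorithm 1.** Divide the tasks into consecutive blocks of length $1+\lfloor B\rfloor$.

1. When a block ends, score each $f\in\mathcal F$ by applying Theorem 1 to the policy $f(D)$. Here $D$ and the validation batch come from the block's last task. The $i$-th draw from $P^o$ is a sample from the block's $i$-th task.
2. In task $t$, output $f(D^t)$ for a planner $f$ with the highest total score so far.

### 3.3 Average Regret Bounds

**Theorem 2.** *Under (2), for every $\sigma$-similar $\mathcal P$ and every class $\mathcal F$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le2\epsilon+Ce^{CK}\sqrt{\frac{\log(2|\mathcal F|)}{T}} .$$

**Theorem 3.** *Let $A\ge2$ and $S\ge5$, and suppose one of the following holds.*

- *(a) $\sigma H\ge Cm^2$.*
- *(b) $\sigma=2$ and $H\ge Cm\log(2T)$.*
- *(c) The integer $k=\lfloor(H-1)\min\{\frac\sigma2,\frac1{16m}\}\rfloor$ is positive, $S\ge2k+3$, and $T\le\frac12\max\{2,\frac1{4\sigma m}\}^k$.*

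*Then there are $R$, $\rho$ and a class of two constant planners such that every learner has $\mathrm{Reg}_T\ge1/32$ on some $\sigma$-similar distribution.*

Call $(H,T)$ *learnable* if, for all $R$, $\rho$ and all classes of two planners, some learner has regret at most $1/40$ on every $\sigma$-similar distribution.

**Corollary 1.** *Let $A\ge2$ and $S\ge5$.*

*(i) Let $\sigma=2$, $m\ge C\log^2S$ and $T\ge C$. Then $(H,T)$ is*
$$\text{learnable if }\ H\le\frac{c\,m\min\{\log T,m\}}{\log S},\qquad\text{not learnable if }\ H\ge C\,m\min\{\log T,m\}.$$

*(ii) Let $m\ge C(\sqrt{\sigma H\log S}+\log^2S)$ and $C\le H\min\{\sigma,1/m\}\le S-3$. The least $T^\star$ for which $(H,T^\star)$ is learnable satisfies*
$$c\,\frac Hm\le\log T^\star\le C\,\frac Hm\log S\qquad\text{if }\sigma\ge\frac1m,$$
$$c\,\sigma H\log\frac2{\sigma m}\le\log T^\star\le C\,\sigma H\log H\qquad\text{if }\sigma<\frac1m .$$

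The proofs are in Appendices B–E.

**Implications for the degree of task similarity.** For $\sigma\ge1/m$, greater similarity raises the ceiling $m^2/\sigma$ but barely changes the number of tasks needed below it. For $\sigma<1/m$, it also reduces that number. If $\sigma m\le H^{-\beta}$ for a fixed $\beta>0$, part (ii) is tight up to constants in the exponent: $T^\star=H^{\Theta(\sigma H)}$.

**Connections to learning populations of parameters.** From $T$ coins tossed $m$ times each, the distribution of their biases can be learned at the resolutions $1/\sqrt{m\log T}$ and $1/m$, in the corresponding ranges of $T$ (Tian et al., 2017; Vinayak et al., 2019). The two horizons in part (i) are the inverse squares of these resolutions. A value function depends nonlinearly on about $S^2$ parameters, yet it obeys the one-coin law up to $\log S$.

## 4 Practical Considerations: Holding Out Samples

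The planners in $\mathcal F$ read only the planning batch. In large state spaces, some restriction of this kind is necessary.

**Proposition 1.** *Suppose planners may read both batches. Let $\sigma=2$ and $H\ge1280m$. There is a problem with $O(m^4)$ states, two actions and two planners on which every learner has worst-case regret at least $1/8$, for every $T$.*

## 5 Adaptation of the Planning Horizon

Let $\bar P$ be the empirical model of the planning batch. Take a guidance discount factor $\gamma'\in[0,\gamma]$, a mixing rate $\alpha\in[0,1]$ and a prior model $h$. Let $f_{\gamma',\alpha,h}$ return the lexicographically first $\gamma'$-optimal policy of $(1-\alpha)\bar P+\alpha h$. These are the within-task planners used by POMRL.

**Proposition 2.** *Under (1) and (2), Algorithm 1 competes with all choices of $(\gamma',\alpha,h)$ simultaneously, with*
$$\mathrm{Reg}_T\le2\epsilon+Ce^{CK}S^2A\sqrt{\frac{\log(m+1)}T}.$$

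No assumption on the shape of the planning loss as a function of $\gamma'$ is needed. Both propositions are proved in Appendix F.

## 6 Discussion and Future Work

In the worst case, more tasks do lengthen the horizon at which planning can be learned, but only logarithmically and only up to a ceiling. Our constants are large, and we do not claim that Algorithm 1 is practical.

**Remaining logarithms:** we do not know whether the factor $\log S$ in Corollary 1 is necessary. **Unknown similarity:** the algorithm needs an upper bound on $\sigma$. **Policies with memory:** Lemma 2 uses the Markov property, so it does not cover history-dependent policies.

## A Additional Related Work

**Discount factors and multi-task RL.** Amit et al. (2020) analyze discounting as a regularizer within one task. Brunskill and Li (2013) and Kwon et al. (2021) study finitely many task types, and the latter prove an exponential lower bound in the number of types. Data-driven algorithm selection (Gupta and Roughgarden, 2017) tunes parameters when each candidate's performance can be observed. Here the main difficulty is to estimate that performance.

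**Extrapolation.** A logarithmic gain in effective sample size is familiar from species estimation (Orlitsky et al., 2016). Our lower bounds (a) and (b) adapt the duality and complex-analytic methods of that literature (Polyanskiy and Wu, 2019; Jana et al., 2020).

**Path counting.** The description of paths by last-exit trees is due to van Aardenne-Ehrenfest and de Bruijn (1951); see Whittle (1955) for transition counts of Markov chains. Torus integrals for local times appear in Brydges et al. (2007). We use these ideas to prove that values are stable under signed substitutions.

## B A Substitution Lemma

Fix a policy $\pi$. Write $p_s=P_{s,\pi(s)}$ and $r(s)=R(s,\pi(s))$.

A *word* is a finite sequence of states. For a distribution $p$, let $p^*(w)=\prod_ip(w_i)$. For a signed measure $\xi$ on words with $\|\xi\|_1<\infty$, and a function $u$ from states to the closed complex unit disc, put
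$$\hat\xi(u)=\sum_w\xi(w)\prod_iu(w_i),\qquad
\operatorname{err}_p(\xi)=\int_0^2\sup\big\{|\hat\xi(u)|:\ |\langle p,1-u\rangle|\ge y\big\}\,dy .$$
Then $\operatorname{err}_p$ is a seminorm and $\operatorname{err}_p(\xi)\le2\|\xi\|_1$.

For a path $x=(x_0,\dots,x_j)$, the *exit word* $e_s(x)$ lists in order the states $x_{i+1}$ with $i<j$ and $x_i=s$. Given signed measures $\nu=(\nu_s)$ on words, set $\nu_s^+(\varnothing)=1$ and $\nu_s^+(wy)=\nu_s(w)p_s(y)$. Thus the last exit from a state always has its true law. Define
$$J[\nu]=(1-\gamma)\sum_{j=0}^n\gamma^j\min\Big\{1,2-\frac{2j}n\Big\}\sum_{x_0,\dots,x_j}\rho(x_0)r(x_j)\prod_s\nu_s^+(e_s(x)).$$
For $\nu_s=p_s^*$, the product is the probability of the path given $x_0$. Hence
$$|J[p^*]-J_P(\pi)|\le\gamma^{n/2}\le\epsilon/8.\tag{3}$$

**Lemma 1.** *Let $M$ be an invertible complex $k\times k$ matrix, and let $\omega_1,\dots,\omega_k$ be nonnegative nonincreasing functions on $[0,\infty)$. With $dz$ the uniform probability measure on the torus $\mathbb T^k$,*
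$$\int\prod_s\omega_s(|(Mz)_s|)\,dz\le\frac{2^k}{|\det M|}\prod_s\int_0^\infty\omega_s .$$

*Proof.* Write $z_s=e^{i\alpha_s}$. The Jacobian matrix of $\alpha\mapsto Mz$ is $iM\operatorname{diag}(z)$, whose determinant has modulus $|\det M|$. Consider the $2^k$ real maps $\Phi$ obtained by taking the real or the imaginary part of each coordinate of $Mz$. Multilinearity of the determinant gives $|\det M|\le\sum_\Phi|\det D\Phi(\alpha)|$.

A regular preimage of a point under $\Phi$ is a nonsingular solution of $k$ linear and $k$ quadratic equations in $(\operatorname{Re}z,\operatorname{Im}z)$. By Bézout's theorem there are at most $2^k$ of them. Also $\omega_s(|(Mz)_s|)\le\omega_s(|\Phi_s|)$. The change-of-variables formula therefore bounds the integral by
$$\frac{2^k\cdot2^k}{(2\pi)^k|\det M|}\prod_s\Big(2\int_0^\infty\omega_s\Big).$$
Finally, $4/\pi\le2$. ∎

**Lemma 2.** *Suppose that, for every $s$, $\nu_s=p_s^*+\xi_s$ on words of length less than $n$, where $\|\xi_s\|_1<\infty$ and $\operatorname{err}_{p_s}(\xi_s)\le\eta$. Then*
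$$|J[\nu]-J[p^*]|\le3\big((1+2\eta)^S-1\big).$$

*Proof.* Put $\xi_s^+(\varnothing)=0$ and $\xi_s^+(wy)=\xi_s(w)p_s(y)$. For a nonempty set $U$ of states and $|\zeta|=\gamma$, let
$$W_U(\zeta)=(1-\gamma)\sum_{j\ge0}\zeta^j\sum_{x_0,\dots,x_j}\rho(x_0)r(x_j)\prod_{s\in U}\xi_s^+(e_s(x))\prod_{s\notin U}p_s^*(e_s(x)).$$
The cutoff in $J[\nu]$ equals $2(1-|j|/n)_+-(1-2|j|/n)_+$. These are the Fourier coefficients of a combination of two Fejér kernels, with $L^1$ norm at most $3$. Expanding the product over states gives
$$|J[\nu]-J[p^*]|\le3\sum_{U\ne\varnothing}\ \sup_{|\zeta|=\gamma}|W_U(\zeta)| .$$
It remains to prove that $|W_U(\zeta)|\le(2\eta)^{|U|}$.

**Summing out the states outside $U$.** Let $\tau\ge0$ be the first time the true chain is in $U$. For $b\in U$ and an extra symbol $\partial$, define
$$h_b(y)=\mathbb E_y\big[\zeta^\tau;\ \tau<\infty,\ x_\tau=b\big],\qquad h_\partial(y)=(1-\gamma)\,\mathbb E_y\sum_{0\le i\le\tau}\zeta^ir(x_i).$$
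Put $G_{sb}=\zeta\langle p_s,h_b\rangle$ for $s\in U$ and $b\in U\cup\{\partial\}$.

Cut a path at its departures from $U$. The departure states, followed by $\partial$, form a walk from some $a\in U$ to $\partial$. This walk leaves each $s\in U$ some number $N_s\ge1$ of times. Let $(b_{s,1},\dots,b_{s,N_s})$ be the list of successors of $s$ in the walk, and put $f(s)=b_{s,N_s}$. The paths that give this walk contribute
$$\langle\rho,h_a\rangle\prod_{s\in U}\Big(G_{s,f(s)}\sum_{|w|=N_s-1}\xi_s(w)\prod_{i<N_s}\zeta h_{b_{s,i}}(w_i)\Big)$$
to $W_U(\zeta)$. All sums converge absolutely, because $\|\xi_s\|_1<\infty$.

**Which lists occur.** A family of nonempty lists comes from a walk starting at $a$ exactly when three conditions hold.

1. All entries other than the last ones lie in $U$.
2. Each $s\in U$ occurs $N_s-\mathbf 1\{s=a\}$ times among the entries.
3. The edges $s\to f(s)$ form a tree directed toward $\partial$.

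These are necessary. For the third, note that the last departure from $f(s)\in U$ comes after the last departure from $s$.

Conversely, follow the lists from $a$. By condition 2, the walk cannot get stuck in $U$, and $\partial$ occurs exactly once. So the walk ends by using that entry. If $s$ has an unused entry, then its last entry is unused. Hence $f(s)\in U$, and by condition 2, $f(s)$ also has an unused entry. Iterating contradicts condition 3.

**A torus integral.** We enforce condition 2 by integrating over $z\in\mathbb T^U$. Let $z_\partial=1$ and $u_z=\sum_{b\in U}z_bh_b$, so that $|u_z|\le1$. Summing over the lengths and the non-last entries gives
$$W_U(\zeta)=\sum_{a\in U}\langle\rho,h_a\rangle\sum_{\text{trees }f}\int z_a\prod_{s\in U}G_{s,f(s)}\frac{z_{f(s)}}{z_s}\;\hat\xi_s\Big(\frac{\zeta u_z}{z_s}\Big)\,dz.\tag{4}$$

From now on, $G$ denotes the $U\times U$ block. We have $|\langle p_s,1-\zeta u_z/z_s\rangle|=|((I-G)z)_s|$. So Lemma 1 gives
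$$\int\prod_{s\in U}\big|\hat\xi_s(\zeta u_z/z_s)\big|\,dz\le\frac{(2\eta)^{|U|}}{|\det(I-G)|}.$$

Let $\bar G$ be $G$ evaluated at $\zeta=\gamma$, and let $\bar G_{s\partial}=1-\sum_{b\in U}\bar G_{sb}$. Then $|G_{sb}|\le\bar G_{sb}$ for all $b\in U\cup\{\partial\}$. For $b=\partial$, this follows from $|h_\partial(y)|\le1-\mathbb E_y\gamma^{\tau+1}$. The matrix-tree theorem now gives
$$\sum_f\prod_s|G_{s,f(s)}|\le\det(I-\bar G).$$
The expansion $\log\det(I-G)=-\sum_{i\ge1}\operatorname{tr}(G^i)/i$ shows that $|\det(I-G)|\ge\det(I-\bar G)>0$. Since $\sum_a|\langle\rho,h_a\rangle|\le1$, (4) yields $|W_U(\zeta)|\le(2\eta)^{|U|}$. ∎

## C Extrapolation at a Single State

**Lemma 3.** *Let $\lambda_0\ge2$, let $k\ge1$ be an integer, and put $\lambda_i=\lambda_0(1+i/k)$. There are real $c_1,\dots,c_k$ with $\sum_i|c_i|\le e^{4k}$ such that every $F$ analytic and bounded on $\operatorname{Re}\lambda\ge3/4$ satisfies*
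$$\Big|F(1)-\sum_{i=1}^kc_iF(\lambda_i)\Big|\le e^{-k/(4\lambda_0)}\sup|F| .$$

*Proof.* Put $b=1/4$, $z_i=\lambda_i-3/4$ and $\mathcal B(z)=\prod_{i=1}^k\frac{z_i-z}{z_i+z}$. Integrate
$$\frac1{2\pi i}\,F\big(z+\tfrac34\big)\,\frac{\mathcal B(b)}{\mathcal B(z)}\,\frac{2b}{z^2-b^2}$$
along the imaginary axis, where $|\mathcal B|=1$. The result has modulus at most $\mathcal B(b)\sup|F|$, and $\mathcal B(b)\le\exp(-2b\sum_i1/z_i)\le e^{-k/(4\lambda_0)}$.

By the residue theorem, the integral is $\pm(F(1)-\sum_ic_iF(\lambda_i))$, where
$$c_i=-\frac{2b\,\mathcal B(b)}{\mathcal B'(z_i)(z_i^2-b^2)} .$$
We have $|\mathcal B'(z_i)|\ge\frac{(i-1)!\,(k-i)!}{2z_i(4k)^{k-1}}$ and $z_i\le z_i^2-b^2$. Therefore $\sum_i|c_i|\le(8k)^{k-1}/(k-1)!\le(8e)^k\le e^{4k}$. ∎

Let $\nu$ be a signed measure on words that depends on $p$. A *sampler of cost $B$* for $\nu$ is a randomized rule that accesses $p$ only through independent draws. It emits letters one at a time and attaches a weight $Y_i\in[-B,B]$ to the $i$-th letter, so that
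$$\mathbb E\big[Y_{|w|+1}\,\mathbf 1\{\text{the output begins with }wy\}\big]=\nu(w)p(y).$$
If each $\nu_i$ has a sampler of cost $B_i$, then $\sum_ic_i\nu_i$ has one of cost $\sum_i|c_i|B_i$. It chooses $i$ with probability proportional to $|c_i|B_i$ and rescales the weights.

Let $\chi_N$ be the piecewise linear function that equals $1$ at $N$, vanishes outside $[N/2,2N]$, and has no other breakpoints. Let $\Pi_\ell$ be the law of a word made of $\mathrm{Poisson}(\ell)$ independent draws from $p$. Note that $\int_0^\infty\Pi_\ell\,d\ell=p^*$.

**Lemma 4.** *There is a constant $C_0\ge2$ with the following property. Let $\Lambda\ge1$, let $d$ be a positive integer, and suppose $N\ge d/16$ and $d^2\ge C_0N\Lambda$. Put $E=e^{640N\Lambda/d}$. Then there is a signed measure $\nu_N$, supported on words of length at least $N/4$, such that:*

1. *$\operatorname{err}_p\big(\nu_N-\int\chi_N(\ell)\Pi_\ell\,d\ell\big)\le C_0e^{-\Lambda}$.*
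2. *$\nu_N$ has a sampler of cost $E$ that makes at most $d$ draws, and at most one per letter.*
3. *$\nu_N$ is a linear combination of laws of words, each formed by repeating fewer than $d$ independent draws in a fixed pattern. The coefficients do not depend on $p$ and have absolute sum at most $NE$.*

*Proof.* **Repeating samples.** A *run* is one draw from $p$, repeated a geometric number of times. This number takes values in $\{1,2,\dots\}$ and has mean $\lambda$. Let $\Pi_{\ell,\lambda}$ be the law of a concatenation of $\mathrm{Poisson}(\ell/\lambda)$ independent runs. Then $\Pi_{\ell,1}=\Pi_\ell$, and
$$\hat\Pi_{\ell,\lambda}(u)=e^{-\ell\Psi_\lambda},\qquad\Psi_\lambda=\langle p,\psi_\lambda\rangle,\qquad\psi_\lambda=\frac{1-u}{u+\lambda(1-u)} .$$

Now let $\lambda$ be complex with $\operatorname{Re}\lambda\ge3/4$. Where $u\neq1$, we have $\operatorname{Re}\frac u{1-u}\ge-\frac12$, and so $\operatorname{Re}(1/\psi_\lambda)\ge\frac14$. Thus $\psi_\lambda$ is analytic in $\lambda$ and $|\psi_\lambda|^2\le4\operatorname{Re}\psi_\lambda$. The identity
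$$\psi_1-\psi_\lambda=(\lambda-1)\big(u+\lambda(1-u)\big)\psi_\lambda^2$$
then gives $|\psi_1-\psi_\lambda|\le\frac{40}3|\lambda|^2\operatorname{Re}\psi_\lambda$. Averaging over $p$,
$$\operatorname{Re}\Psi_\lambda\ge0,\qquad|\Psi_1|\le16|\lambda|^2|\Psi_\lambda| .$$

For $\operatorname{Re}\Psi\ge0$, the integral $\int\chi_N(\ell)e^{-\ell\Psi}d\ell$ has modulus at most $N$. Two integrations by parts also bound it by $6/(N|\Psi|^2)$. It is therefore at most $7N/(1+N^2|\Psi|^2)$. Consequently
$$F(\lambda)=\lambda^{-4}\int\chi_N(\ell)e^{-\ell\Psi_\lambda}\,d\ell\qquad\text{satisfies}\qquad|F(\lambda)|\le\frac{1792\,N}{1+N^2|\Psi_1|^2}.$$

**Extrapolating.** Apply Lemma 3 with $\lambda_0=32N/d$ and $k=\lceil4\lambda_0\Lambda\rceil\le160N\Lambda/d$. Put
$$\nu'=\sum_ic_i\lambda_i^{-4}\int\chi_N(\ell)\Pi_{\ell,\lambda_i}\,d\ell .$$
Since $\Psi_1=\langle p,1-u\rangle$, we obtain $\operatorname{err}_p(\nu'-\int\chi_N\Pi_\ell\,d\ell)\le896\pi e^{-\Lambda}$.

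**Truncating.** Define $\nu_N$ by deleting from $\nu'$ the outcomes that have $d$ or more runs, or length below $N/4$. The number of runs is Poisson with mean at most $d/16$. So it reaches $d$ with probability at most $e^{-d}$.

The length is compound Poisson with nonnegative jumps, mean $\ell\ge N/2$ and variance at most $2\ell\lambda_i$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$, shows that it falls below $\ell/2$ with probability at most $e^{-\ell/(16\lambda_i)}\le e^{-d/2048}$. Hence
$$\|\nu_N-\nu'\|_1\le2NEe^{-d/2048}.$$
The hypotheses give $N\le d^2$, $\log E\le640d/C_0$ and $1\le\Lambda\le16d/C_0$. For large $C_0$, the right side is thus at most $e^{-\Lambda}$. This proves part 1. Part 3 follows by conditioning on $i$ and on the run lengths.

**The sampler.** For the term with parameter $\lambda_i$, emit runs one after another. Suppose a letter opens a new run after $M<d$ complete runs of total length at least $N/4$. Give it the weight
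$$\int\chi_N(\ell)\,\mathbb P\big(\mathrm{Poisson}(\ell/\lambda_i)=M\big)\,d\ell\le\lambda_i .$$
Give every other letter weight zero, and emit arbitrary letters once $d$ draws have been used. The letter that opens a run is a fresh draw from $p$, as the definition of a sampler requires. Combining the terms costs $\sum_i|c_i|\lambda_i^{-3}\le E$. ∎

## D Proofs of Theorems 1 and 2

### D.1 Proof of Theorem 1

We use the elementary bound
$$\sum_{i>d}\frac{x^i}{i!}\le e^{-2d}e^{e^2x}\le e^{-d}\qquad(0\le x\le d/8).\tag{5}$$
The constant $C$ in (2) is chosen last.

**Step 1: no similarity is needed if $m\ge C_3\sqrt{nL}$, for a large constant $C_3$.** We construct an estimator with bias at most $\epsilon/2$ and range $e^{O(nL/m)}$. It reads at most $n$ samples in total and makes no draws from $P^o$. If $n\le m$, an ordinary rollout estimates $J[p^*]$ without bias, and (3) applies. So assume $n>m$, which implies $m\ge C_3^2L$.

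The *scales* are $N=m/16,\,2m/16,\,4m/16,\dots$, ending with the first that is at least $4n$. Every scale is at most $8n$. Put
$$L_N=\log\frac{C_1Sn}{\epsilon N},\qquad\text{so that}\qquad\sum_Ne^{-L_N}\le\frac{16\epsilon}{C_1S}.$$
Since $N\log(n/N)\le N\log S+n/S$, any list of at most $S$ scales with sum at most $8n$ satisfies
$$\sum NL_N=O(nL).\tag{6}$$
In particular, Lemma 4 applies at every scale with $d=m$ and $\Lambda=L_N$.

Let $\chi_0$ equal $1$ on $[0,m/32]$, decrease linearly to $0$ at $m/16$, and vanish afterwards. Then $\chi_0+\sum_N\chi_N$ equals $1$ on $[0,4n]$ and lies in $[0,1]$ everywhere. Let $\nu_0$ be the restriction of $\int\chi_0\Pi_\ell\,d\ell$ to words of length less than $m$. It equals $p^*$ times a function of the length with values in $[0,1]$. So it has a sampler of cost $1$ that makes at most $m$ draws.

At each state, take $\nu=\nu_0+\sum_N\nu_N$. The restriction defining $\nu_0$ removes mass at most $me^{-m}$. The measure $\int_{4n}^\infty\Pi_\ell\,d\ell$ gives mass at most $\int_{4n}^\infty2^ne^{-\ell/2}d\ell\le2e^{-n}$ to words of length less than $n$.

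Choose $C_1$ large, and then $C_3$ large. These two bounds and Lemma 4 then give the hypothesis of Lemma 2 with $\eta=\epsilon/(96S)$. Even with twice this $\eta$, Lemma 2 and (3) give
$$|J[\nu]-J_P(\pi)|\le\epsilon/2 .$$

To estimate $J[\nu]$, expand it according to an *assignment* $(N_s)$, which gives each state either a scale or $0$. States with an empty exit word are assigned $0$. Since $\nu_N$ is supported on words of length at least $N/4$, only assignments with $\sum_sN_s\le4n$ contribute. Each $N_s$ is a multiple of $m/16$, so there are at most $(S+1)^{64n/m}$ such assignments.

Fix one. Draw a length $j\le n$ with probability $(1-\gamma)\gamma^j\min\{1,2-2j/n\}$, and output $0$ with the remaining probability. Start from $x_0\sim\rho$ and take $j$ steps, with the exits of each state $s$ supplied by an independent sampler for $\nu_{N_s}$. Output $r(x_j)$ times the product over states of the weight of the last letter used. A state with no exits contributes the factor $\mathbf 1\{N_s=0\}$.

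By independence of the samplers, the mean of this output is the assignment's term in $J[\nu]$. By (6), its modulus is at most $\exp(640\sum_sN_sL_{N_s}/m)=e^{O(nL/m)}$. Finally, choose the assignment uniformly at random and multiply by the number of assignments.

**Step 2: the case $\sigma\ge1/m$.** We repeat Step 1, again assuming $n>m$. The terms $me^{-m}$ and $2e^{-n}$ remain negligible by (2). Only the *long* scales, those with $C_0NL_N>m^2$, need a new construction.

By (2), $n\le m^3$. Hence $L_N+\log N=O(L+\log m)$, which is an arbitrarily small multiple of $\sqrt m$ when $C$ is large. For a long scale and a large constant $C_2$, put
$$d=\big\lceil C_2\sqrt{\sigma NL_N}\,\big\rceil,\qquad d'=\lfloor d/(8\sigma)\rfloor .$$
Then $d\ge\sqrt m$ because the scale is long, and $d<m$ by (2) and (6). Also $\sigma N\ge m/(C_0L_N)\ge C_2^2L_N$, which gives $d'\le16N$. Finally, $d'\ge d/(16\sigma)$ gives $d'^2\ge C_0NL_N$ and $640NL_N/d'\le d/2$. So Lemma 4 applies with $d'$ draws, and $E\le e^{d/2}$.

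Let $q$ be the row of $P^o$ that corresponds to $p$, and put $\Delta=p-q$. Each term in part 3 of Lemma 4 is an image of $p^{\otimes M}=(q+\Delta)^{\otimes M}$ with $M<d'$. Expand this product and keep the terms with at most $d$ factors $\Delta$. By (5), this changes $\nu_N$ by at most $NEe^{-d}\le e^{-L_N}$ in $\ell_1$. So $\eta$ at most doubles, and the support condition is preserved.

Now write each remaining $\Delta$ as $p-q$. The new measure is a combination of laws of words, each built from at most $d$ draws from $p$ and at most $16N$ draws from $q$. Its coefficients have absolute sum at most
$$NE\sum_{i\le d}\frac{(2d')^i}{i!}\le NE\,(2/\sigma)^de^{d/8}\le(2e^2/\sigma)^d .$$
This gives a sampler of that cost. It generates the word, appends one fresh draw from $p$, and puts nonzero weight only on this last letter. It uses at most $d+1\le m$ draws from $p$.

Since $\sqrt\sigma\log(2e^2/\sigma)$ is bounded and the scale is long, the logarithm of the cost is $O(\sqrt{NL_N})=O(NL_N/m)$. The range of the estimator is therefore still $e^{O(nL/m)}$.

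An assignment needs at most $64n$ draws from $P^o$, and none unless a long scale exists. In that case $nL/m\ge cm$ by (6), so $64n\le64m^3\le e^{O(nL/m)}$.

**Step 3: the case $\sigma<1/m$.** Put $m'=\lfloor m/(8\sigma)\rfloor$. By (2), Step 1 applies with $m'$ samples per state. It gives a procedure that adaptively reads at most $n$ entries from a table of $S\times m'$ independent samples. Its range $B'$ satisfies
$$\log B'=O(\sigma nL/m)\le\min\{m/2,\ \sigma n\}.$$

In each row of the table, expand $(q+\Delta)^{\otimes m'}$ and keep the terms with at most $m$ factors $\Delta$. Call the entries carrying these factors *marked*. By (5), the mean output changes by at most $B'((1+e^{-m})^S-1)\le\epsilon/4$.

Fix the procedure's internal randomness and its transcript of reads. Terms with a marked unread entry vanish, because $\Delta$ has total mass zero. So we may index the marks by the set $I\subseteq\{1,\dots,n\}$ of read numbers at which they occur. For a fixed $I$, the transcripts have total absolute mass at most $\sigma^{|I|}$.

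Discard the sets with $|I|>D:=\lceil8\sigma n+\log(4/\epsilon)\rceil$. By (5), this changes the mean by at most $B'e^{-D}\le\epsilon/4$.

To estimate what remains, choose uniformly a set $I$ with $|I|\le D$, together with a sign for each of its elements. Answer the positively marked reads from $P$, and all other reads from $P^o$. Output zero if some marked read never occurs, or as soon as one row would receive more than $m$ marks. Otherwise, multiply the procedure's output by the product of the signs and by the number of choices.

This estimator has bias at most $\epsilon$ and range at most $B'(2n+1)^D=e^{O(K)}$. It makes at most $n$ draws from $P^o$. ∎

### D.2 Proof of Theorem 2

A sample taken at $(s,a)$ from a previously unused task has law $P^o_{s,a}$, independently of everything read before. Condition on the model and planning batch of a block's last task. Theorem 1 then shows that the score of $f$ has mean within $\epsilon$ of $\mathbb EJ_{P^1}(f(D^1))$.

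Scores from different blocks are independent and lie in $[-B,B]$. After $b\ge1$ blocks, Hoeffding's maximal inequality bounds the expected regret of the selected planner by
$$2\epsilon+2B\sqrt{2\log(2|\mathcal F|)/b}.$$
Blocks have length at most $2B$. Tasks in the first block have regret at most $1$, and each later task $t$ has $b\ge(t-1)/(4B)$. Averaging over $t$ gives
$$\mathrm{Reg}_T\le2\epsilon+CB^{3/2}\sqrt{\log(2|\mathcal F|)/T}.\qquad∎$$

## E Proofs of Theorem 3 and Corollary 1

The states are an initial state and the pairs $(i,b)$ with $0\le i\le k$ and $b\in\{0,1\}$. At the initial state, action $a\in\{0,1\}$ leads to $(0,a)$.

A task is specified by a number $p\le\sigma/2$ and bits $\beta_1,\dots,\beta_k$. At $(i-1,b)$, both actions *advance* to $(i,b\oplus\beta_i)$ with probability $p$, and otherwise stay. The state $(k,b)$ is absorbing with reward $b$. All other rewards are zero. Any further actions are self-loops, and any further states are unreachable.

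Corresponding rows of two such tasks differ by at most $\sigma$ in $\ell_1$. So every distribution on these tasks is $\sigma$-similar. The two planners always choose the initial action $0$ and $1$, respectively. The value of action $a$ is
$$\gamma\,\phi(p)^k\,\mathbf 1\{a\oplus\beta_1\oplus\dots\oplus\beta_k=1\},\qquad\phi(p)=\frac{(H-1)p}{1+(H-1)p}.$$
Each task provides $M=8m$ samples per layer. We define two distributions $\mathcal P_\theta$ and average the regret over a uniform bit $\theta$.

**Case (c).** Take $p=\min\{\sigma/2,1/(16m)\}$, so that $\gamma\phi(p)^k\ge1/(2e)$. Under $\mathcal P_\theta$, the bits are uniform subject to having parity $\theta$. A task shows an advance in every layer with probability at most $(Mp)^k$. So with probability at least $1/2$, none of the $T$ tasks does.

On that event the data are independent of $\theta$, and each of the learner's choices is wrong with probability at least $1/2$. The regret is at least $1/(8e)>1/32$.

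**Cases (a) and (b).** Take $k=1$, $B=32T$ and $w(p)=1+8Mp$. Let $\mathcal G$ be the set of polynomials
$$g(p)=\sum_{j=1}^Ma_j\binom Mjp^j(1-p)^{M-j},\qquad|a_j|\le B .$$
We claim that no $g\in\mathcal G$ satisfies $|g-\phi|\le w/4$ on $[0,\sigma/2]$.

Suppose one does, and put $Q(p)=g(p)(1-p)^{8M}$. Then $Q(0)=0$ and $|Q|\le5/4$ on $[0,\sigma/2]$. The point $p_1=1/(H-1)$ lies in this interval, with $\phi(p_1)=1/2$ and $8Mp_1\le1/5$. Hence $Q(p_1)\ge4/25$.

In case (a), Markov's polynomial inequality gives $|Q'|\le5(9M)^2/\sigma$ on the interval. This forces $\sigma H=O(m^2)$, a contradiction.

In case (b), consider the entire function $F(y)=Q(\sin^2y)$. It is bounded by $5/4$ on the real line. Since $|\sin y|^2+|\cos y|^2=\cosh(2\operatorname{Im}y)$, it also satisfies $|F(y)|\le Be^{18M(\operatorname{Im}y)^2}$. Apply the three-lines theorem between the real line and the lines $|\operatorname{Im}y|=\sqrt{\log B/(9M)}$. This gives $|F|\le\frac54e^3$ on the strip $|\operatorname{Im}y|\le(9M\log B)^{-1/2}$.

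By Cauchy's estimate, $|F'|=O(\sqrt{M\log B})$ on the real line. Comparing $y=0$ with $y=\arcsin\sqrt{p_1}$ forces $H=O(m\log B)$. This is again a contradiction, and the claim follows.

Thus $\phi$ lies outside the closed convex set $\mathcal G+\{f:|f|\le w/4\}$ in $C[0,\sigma/2]$. Separation gives a signed measure $\mu$, normalized by $\int w\,d|\mu|=1$, such that
$$\int\phi\,d\mu\ge\frac14+B\delta,\qquad\delta=\sum_{j=1}^M\binom Mj\Big|\int p^j(1-p)^{M-j}d\mu\Big| .$$
In particular, $\delta\le1/B$.

Under $\mathcal P_\theta$, draw $p$ from $|\mu|$, placing the missing mass at $0$. Set $\beta_1=\theta$ on the positive set of $\mu$, and $\beta_1=1-\theta$ elsewhere. The better planner has value
$$\gamma\int\phi\,d\mu_+\ge\frac\gamma2\int\phi\,d|\mu|+\frac\gamma8 .$$

The laws of one task's data under $\theta=0$ and $\theta=1$ are at total variation distance $\delta$. So replacing the past data by data independent of $\theta$ changes the learner's averaged value by at most $\gamma T\delta/2\le\gamma/64$.

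After this replacement, $\beta_1$ is uniform given $p$ and the data, unless the current task shows an advance. An advance has probability at most $M\int p\,d|\mu|\le1/8$. The learner's value is then at most $\frac\gamma2\int\phi\,d|\mu|+\frac\gamma{16}$. Its regret is therefore at least $3\gamma/64\ge1/32$. ∎

**Proof of Corollary 1.** Apply Theorem 2 with $\epsilon=1/160$, so that $n=O(H)$ and $L=O(\log S)$. In part (i), a small enough $c$ ensures (2) and $e^{CK}\le T^{1/4}$. The regret is then at most $1/40$ once $T$ exceeds a constant. The converse is Theorem 3(a, b).

In part (ii), Theorem 2 gives $\log T^\star=O(K)$. The lower bounds follow from Theorem 3(c). Indeed, $k$ lies between $cH\min\{\sigma,1/m\}$ and $\frac12H\min\{\sigma,1/m\}$, and $\max\{2,x/4\}\ge(2x)^{1/4}$ for $x>0$. ∎

## F Proofs of Propositions 1 and 2

**Proposition 1.** We use Shamir's (1979) secret sharing. Let $M=2m$, and let $\mathbb F$ be a field of characteristic two with between $16M^2$ and $32M^2$ elements. A task is a uniformly random polynomial $g$ over $\mathbb F$ of degree less than $M$. Let $\beta$ be the first bit of $g(0)$.

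At the initial state, the agent either moves to an absorbing state with reward $1/2$ or enters a state $s$. One action at $s$ leads to an absorbing state with reward $0$. The other leads, with probability $1/(16M)$, to an absorbing state with reward $\beta\oplus\theta$. Otherwise it leads to the state $(y,g(y))$ for a uniform $y\ne0$, and that state returns to $s$. Nonabsorbing states have reward zero.

If the $M$ samples of this action include an absorption, they contain at most $M-1$ values of $g$, and these are independent of $\beta$. If they include none, they do not involve $\theta$. So the law of the data does not depend on $\theta$. For uniform $\theta$, the learner cannot predict $\beta\oplus\theta$ unless the current task shows an absorption. Its value is thus at most $1/2+1/32$.

With probability at least $7/8$, independently of $g$, the samples contain $M$ distinct evaluation points and so determine $\beta$. Let planner $f_\theta$ enter $s$, and take the second action there, exactly when this happens and $\beta\oplus\theta=1$. Absorption takes $32M$ steps on average, so entering is then worth at least $1-32M/H\ge0.95$. The planner's value is at least $\gamma/2+\frac7{16}\cdot0.45>0.69$, which exceeds the learner's by more than $1/8$. ∎

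**Proposition 2.** There are at most $(m+1)^{S^2A}$ empirical models $\bar P$. Fix one, together with a policy $\pi$ and a pair $(s,a)$. Put $\hat P=(1-\alpha)\bar P+\alpha h$. Multiply the advantage of $(s,a)$ under $\pi$ in $\hat P$ by the positive number $\det(I-\gamma'\hat P_\pi)$. By Cramer's rule, the result is a polynomial of degree at most $3S+3$ in the $S^2A+2$ parameters $(\gamma',\alpha,h)$.

The signs of all these polynomials determine the map $f_{\gamma',\alpha,h}$. By Warren's theorem, in the form given by Goldberg and Jerrum (1995), $N\ge v$ polynomials of degree at most $D$ in $v$ variables have at most $(8eDN/v)^v$ sign patterns. Hence $\log|\mathcal F|=O(S^4A^2\log(m+1))$, and Theorem 2 applies. ∎
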